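# THE CONDITION NUMBER OF IDEAL POINTS IN CONVEX MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbás, Jiménez Guerra and Núñez approximated efficient points by ideal points, which a positive isomorphism turns into lower bounds for all the values of a program. We study how well conditioned this transformation can be at distance $\varepsilon$ from the efficient line. We take the worst case over programs with closed convex upper image and with values in the unit ball of a Banach space ordered by a normal cone. The original proof gives a condition number $O(1/\varepsilon)$. For infinite dimensional $L_p$ with its usual order, $1<p<\infty$, we show that the exact order is $\varepsilon^{-1}(\log 1/\varepsilon)^{-1/p}$. In general, the order $1/\varepsilon$ can be improved if and only if the space is superreflexive. It can be improved by a power of $\varepsilon$ if and only if the cone also has a bounded base.

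**Key Words**

Ideal Point; Condition Number; Normal Cone; Superreflexive Space; Permutohedron.

## INTRODUCTION.

Consider the program

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D\end{array}\right\}\qquad(1)$$

with values in an ordered Banach space $Y$. A point $y$ is *ideal* if some positive isomorphism $T$, onto a space ordered by a pointed closed cone, satisfies $Ty\le Tf(x)$ for all $x\in D$. This notion comes from [2], where Theorem 11 shows that the supported efficient points of a bounded program are limits of ideal points. The aim there is to carry sensitivity analysis from ideal points to efficient ones.

For such a purpose the size of $\|T\|\,\|T^{-1}\|$ matters. The isomorphism built in [2] is an isometry, but the cone of its range may almost contain a line, and then order estimates say little about norms. We therefore measure the condition number among embeddings into Banach lattices (Proposition 2). Let $K(\varepsilon)$ be the best value available within distance $\varepsilon$ of the efficient line, in the worst case over programs with values in the unit ball and closed convex upper image. For a normal cone, the argument of [2, Theorem 11] leads to $K(\varepsilon)=O(1/\varepsilon)$. We ask how far this can be improved.

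The main result, Theorem 11, is that

$$K(\varepsilon)\asymp\frac{1}{\varepsilon\,(\log 1/\varepsilon)^{1/p}}$$

for every infinite dimensional $L_p$ with its usual cone, $1<p<\infty$. The lower bound is given by linear programs on permutohedra. For an arbitrary normal cone there are three cases:

- If $Y$ is not superreflexive, then $K(\varepsilon)\asymp1/\varepsilon$ (Theorem 7).
- If $Y$ is superreflexive and the cone has no bounded base, the saving lies between a positive power of $\log 1/\varepsilon$ and $\log 1/\varepsilon$ itself (Theorems 6 and 10).
- If $Y$ is superreflexive and the cone has a bounded base, a power of $\varepsilon$ is saved (Theorem 10).

In the second case the efficient point must be allowed to vary with $\varepsilon$ (Proposition 13).

Further density theorems and characterizations for ideal points appear in [1] and [8]. As far as we know, the existing results are qualitative. The condition numbers of [4] concern perturbations of the objective and are a different notion. The power saving in the third case is a simple use of the classical link between power type norms and strongly exposed points (compare [6], [9]). Our contribution lies in the lower bounds and in the logarithmic upper bounds.

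## PRELIMINARIES AND NOTATIONS.

Throughout, $Y$ is a real Banach space with closed unit ball $B$, ordered by a pointed closed convex cone $Y_+\ne\{0\}$ with dual cone $Y'_+$. The function $\sigma(y)=d(y,Y_+)$ is sublinear, 1-Lipschitz and nonincreasing. We assume that $Y_+$ is *normal*, which is equivalent to the existence of $\gamma$ with

$$\|v\|\le\gamma\max\{\sigma(v),\sigma(-v)\}\qquad(v\in Y).\tag{2}$$

The cone has a *bounded base* when some $\ell\in Y'$ satisfies $\ell(y)\ge\|y\|$ on $Y_+$.

The *efficient points* of (1) are the minimal points of $f(D)$. We call (1) *normalized* if $f(D)\subset B$, the upper image $C=f(D)+Y_+$ is closed and convex, and efficient points exist. We then put $A=\overline{co}\,f(D)$, so that $C=A+Y_+$. Every point of a weakly compact set lies above a minimal point of that set [5]. In particular, (1) is normalized whenever $f(D)$ is a nonempty compact convex subset of $B$.

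We always take $0<\varepsilon\le1/32$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the ordered space and on auxiliary functions fixed with it. For a function $\psi$ we write

$$\Delta\psi(a;v)=\tfrac12\big(\psi(a+v)+\psi(a-v)\big)-\psi(a).$$

Three known theorems will be used.

**(P)** (Pisier [11].) A superreflexive space has Rademacher type $r$ for some $r>1$. It is also *$q$-convexifiable* for some $q\ge2$: the $q$-th power $\psi$ of some equivalent norm satisfies $\Delta\psi(a;v)\gtrsim\|v\|^q$. We normalize so that $\psi\le1$ on $B$.

**(J)** (James [10].) If $Y$ is not superreflexive, then for every $N$ there are $u_1,\dots,u_N\in B$ and functionals $u'_1,\dots,u'_N$ of norm at most 1 such that $u'_k(u_i)=1/2$ for $k\le i$ and $u'_k(u_i)=0$ for $k>i$.

**(BS)** (Brunel and Sucheston [7]; see [3].) Given a weakly null sequence of unit vectors, there is a norm $|\cdot|$ on the finitely supported real sequences with the following properties. The number $|1_G|=\varphi(\operatorname{card}G)$ depends only on the cardinal of $G$, $\varphi(1)=1$, and $|\xi1_G|\le|\xi|$ for all $\xi$ and $G$. Moreover, for every $N$ some terms $e_1,\dots,e_N$ of the sequence satisfy $\frac12|\xi|\le\|\sum_i\xi(i)e_i\|\le2|\xi|$ for all $\xi\in\mathbb R^N$.

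## 1. CONDITION NUMBERS AND CHORDS.

In this section (1) is a normalized program.

**Definition 1.** For $y\in Y$ let

$$M(y)=\{y'\in Y'_+:\|y'\|\le1,\ y'(y)\le y'f(x)\text{ for all }x\in D\}.$$

The *condition number* $\kappa(y)\in[1,\infty]$ is given by

$$\frac1{\kappa(y)}=\inf_{\|v\|=1}\ \sup_{y'\in M(y)}|y'(v)|.$$

We put $\kappa(y_0,\varepsilon)=\inf\{\kappa(y):\|y-y_0\|\le\varepsilon\}$ and

$$K(\varepsilon)=\sup_{\text{normalized programs}}\ \ \inf_{y_0\text{ efficient}}\kappa(y_0,\varepsilon).$$

If $\kappa(y)<\infty$, then $M(y)$ separates points, so $y$ is ideal by [2, Theorem 9 and Remark 12]. Finiteness of $\kappa(y)$ also implies (2), which is the reason for assuming normality.

**Proposition 2.** *Consider the positive isomorphic embeddings $T$ of $Y$ into Banach lattices such that $Ty\le Tf(x)$ for all $x\in D$. The infimum of $\|T\|\,\|T^{-1}\|$ over them lies between $\kappa(y)/2$ and $\kappa(y)$.*

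**Proof.** The evaluation map $Y\to\ell_\infty(M(y))$ gives the upper bound. Conversely, let $\|T\|=1$. Then $w'T\in M(y)$ for every positive functional $w'$ of norm at most 1. Hence

$$\sup_{y'\in M(y)}|y'(v)|\ge\max\{\|(Tv)^+\|,\|(Tv)^-\|\}\ge\|Tv\|/2.\qquad\blacksquare$$

**Definition 3.** A vector $v$ is an *$\varepsilon$-chord* at $b\in A$ if $d(b+v,C)\le\varepsilon$ and $d(b-v,C)\le\varepsilon$. The supremum of the norms of these vectors is denoted by $m(b,\varepsilon)$.

This is the modulus that underlies the usual notion of a strongly extreme point. A chord satisfies $\sigma(\pm v)\le3$, so $m(b,\varepsilon)\le3\gamma$.

**Lemma 4.** *The following assertions hold.*

*4.1. $\kappa(y_0,\varepsilon)\ge m(y_0,\varepsilon)/(2\varepsilon)$ for every $y_0\in A$.*

*4.2. $\kappa(y_0,\varepsilon)\le5m(y_0,\varepsilon)/\varepsilon$ for every efficient $y_0$. In particular, $K(\varepsilon)\le15\gamma/\varepsilon$.*

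*4.3. If $Y$ is reflexive and $b\in A$, some efficient $y_0$ satisfies $\kappa(y_0,\varepsilon)\le5m(b,\varepsilon)/\varepsilon$.*

**Proof.** Let $v$ be an $\varepsilon$-chord at $y_0$, let $\|y-y_0\|\le\varepsilon$, and let $y'\in M(y)$. Then $y'(y_0\pm v)\ge y'(y)-\varepsilon\ge y'(y_0)-2\varepsilon$. Thus $|y'(v)|\le2\varepsilon$, which proves 4.1.

Now let $y_0$ be efficient. Take $y_1\le y_0$ with $0<\|y_1-y_0\|\le\varepsilon/4$. Then $y_1\notin C$, so some $y'$ of norm 1 satisfies $y'(y_1)\le\inf y'(C)$. Choose $u\in B$ with $y'(u)\ge2/3$ and put $y=y_1-\frac34\varepsilon u$. We have $\|y-y_0\|\le\varepsilon$ and $d(y,C)\ge\varepsilon/2$.

Let $V$ be the convex cone generated by $C-y$. The Hahn-Banach theorem gives $d(v,V)=\sup\{-y'(v):y'\in M(y)\}$. So for every $r>1/\kappa(y)$ there are a unit vector $v$, points $c_\pm\in C$ and numbers $\lambda_\pm\ge0$ with

$$\|\lambda_\pm(c_\pm-y)\mp v\|<r.$$

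Adding the two vectors and using the convexity of $C$, we obtain $(\lambda_++\lambda_-)\varepsilon/2\le2r$. Put $s=\varepsilon/(4r)$. Then $s\lambda_\pm\le1$, so $y_0+s\lambda_\pm(c_\pm-y_0)\in C$. These points lie within $sr+\varepsilon=5\varepsilon/4$ of $y_0\pm sv$. By convexity, $\frac45sv$ is an $\varepsilon$-chord at $y_0$. Hence $m(y_0,\varepsilon)\ge\varepsilon/(5r)$, which proves 4.2.

For 4.3, take a minimal point $y_0\le b$ of the weakly compact set $A$. Since $f(D)\subset A\subset f(D)+Y_+$, this point is efficient. Every chord at $y_0$ is a chord at $b$, so 4.2 applies. ∎

## 2. PROGRAMS WITH ILL CONDITIONED IDEAL POINTS.

By Lemma 4, we need convex sets with a long chord at every point. The polytope below is a sum of dilated hypersimplices, and hence a permutohedron (see [12]). Each of its points is either the midpoint of a long segment, or has a peak that can be spread over all the coordinates.

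**Lemma 5.** *Let $L\ge3$ and $N=2^L$. Let $h_3,\dots,h_L$ be positive numbers with $h_{j+1}\le h_j\le2h_{j+1}$. Put*

$$Q_j=\Big\{\xi\in[0,h_j]^N:\sum_i\xi(i)=2^jh_j\Big\},\qquad P=Q_3+\dots+Q_L.$$

*Every $\xi\in P$ satisfies at least one of the following assertions.*

*5.1. There is $\eta\in\mathbb R^N_+$ with $\max_i\eta(i)\ge h_3/8$ and $\xi-\eta+(8h_3/N)\mathbf 1\in P$.*

*5.2. There are $j$ with $3\le j<L$ and disjoint sets $G,G'$ of cardinal $2^{j-3}$ such that $\xi\pm\frac18h_{j+1}(1_G-1_{G'})\in P$.*

**Proof.** Write $\xi=\sum_j\xi_j$ with $\xi_j\in Q_j$, and let $H_j=\{i:\xi_j(i)\ge h_j/8\}$. Call $j$ *heavy* if $\operatorname{card}H_j\ge2^{j-2}$. If 3 is heavy, then 5.1 holds with $\eta=\xi_3$, because $(8h_3/N)\mathbf 1\in Q_3$.

Suppose that 3 is not heavy. The index $L$ is heavy, since $\xi_L=h_L\mathbf 1$. So there is $j$ such that $j+1$ is heavy and $j$ is not. The set $H_{j+1}\setminus H_j$ has more than $2^{j-2}$ elements. Choose in it two disjoint sets $G,G'$ of cardinal $2^{j-3}$, and put

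$$t=h_{j+1}/8,\qquad I=\{i\notin H_j:\xi_{j+1}(i)\le h_{j+1}/2\}.$$

At most $2^{j+2}$ coordinates of $\xi_{j+1}$ exceed $h_{j+1}/2$. Therefore

$$\sum_{i\in I}\xi_j(i)\ge2^jh_j-2^{j-2}h_j-2^{j+2}\frac{h_j}8=2^{j-2}h_j.$$

So we can choose $\zeta$ supported in $I$ with $0\le\zeta\le\xi_j$ and $\sum_i\zeta(i)=2^{j-3}t$. Define

$$\tilde\xi_j=\xi_j-\zeta+t1_G,\qquad\tilde\xi_{j+1}=\xi_{j+1}+\zeta-t1_{G'}.$$

Both coordinate sums are unchanged. We have $0\le\tilde\xi_j\le h_j$, since $\xi_j<h_j/8$ on $G$. We have $\tilde\xi_{j+1}\ge0$, since $G'\subset H_{j+1}$. Finally, $\tilde\xi_{j+1}\le h_{j+1}/2+h_j/8\le h_{j+1}$ on $I$, and $\tilde\xi_{j+1}\le\xi_{j+1}$ outside $I$.

Thus $\tilde\xi_j\in Q_j$ and $\tilde\xi_{j+1}\in Q_{j+1}$, so $\xi+t(1_G-1_{G'})\in P$. Interchanging $G$ and $G'$ gives the other sign. ∎

**Theorem 6.** *The following bounds hold, and are given by linear programs on polytopes.*

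*6.1. If $Y$ is superreflexive and $Y_+$ has no bounded base, then $K(\varepsilon)\gtrsim\varepsilon^{-1}(\log1/\varepsilon)^{-1}$.*

*6.2. If $Y$ is an infinite dimensional $L_p$ with its usual cone, $1<p<\infty$, then $K(\varepsilon)\gtrsim\varepsilon^{-1}(\log1/\varepsilon)^{-1/p}$.*

**Proof.** Let $S$ be the set of unit vectors of $Y_+$. Under the hypotheses of 6.1, the separation theorem gives $0\in\overline{co}\,S$. This set is weakly compact, and 0 is an extreme point of it because $Y_+$ is pointed. By Milman's theorem, 0 is in the weak closure of $S$. By the Eberlein-Šmulian theorem, $S$ contains a weakly null sequence.

Apply (BS) to this sequence. The function $\varphi$ is nondecreasing and subadditive. For every choice of signs we have $\varphi(N)\le4\|\sum_{i\le N}\pm e_i\|$. Hence (P) gives $\varphi(N)\lesssim N^{1/r}$ with $r>1$. We may therefore choose $N=2^L$ with

$$3\le L\lesssim\log1/\varepsilon,\qquad16\varphi(N)/N\le\varepsilon.$$

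Take $h_j=1/\varphi(2^j)$ in Lemma 5, and define

$$U\xi=\sum_i\xi(i)e_i,\qquad R=\max\Big\{1,\max_{\xi\in P}\|U\xi\|\Big\},\qquad D=P,\qquad f=U/R.$$

This program is normalized. Let $\xi\in P$.

If 5.1 holds, put $v=U\eta/R\in Y_+$. Then $f(\xi)+v\in C$, and $f(\xi)-v$ lies within $16\varphi(N)/N\le\varepsilon$ of $f(P)$. Also $R\|v\|\ge h_3/16\ge2^{-7}$.

If 5.2 holds, put $v=h_{j+1}U(1_G-1_{G'})/(8R)$. Then $f(\xi)\pm v\in f(P)$ and

$$R\|v\|\ge\frac{\varphi(2^{j-3})}{16\,\varphi(2^{j+1})}\ge2^{-8}.$$

In both cases 4.1 gives

$$\kappa(f(\xi),\varepsilon)\ge\frac{2^{-9}}{R\,\varepsilon}.$$

The set $Q_j$ is the convex hull of the vectors $h_j1_G$ with $\operatorname{card}G=2^j$. So $R\le2L$, and 6.1 follows.

For 6.2 use the same construction with disjointly supported positive unit vectors $e_i$. Then $|\cdot|$ is the $\ell_p$ norm and $h_j=2^{-j/p}$. An extreme point of $P$ has the form $\sum_jh_j1_{G_j}$ with $\operatorname{card}G_j=2^j$. If $j$ is the first index with $i\in G_j$, its $i$-th coordinate is at most $h_j/(1-2^{-1/p})$. Consequently $R^p\lesssim\sum_j2^jh_j^p\le L$. ∎

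**Theorem 7.** *If $Y$ is not superreflexive, then $1/(32\varepsilon)\le K(\varepsilon)\le15\gamma/\varepsilon$.*

**Proof.** Only the lower bound remains to be proved. Put $\theta=\varepsilon/2$. Choose $r>1$ and then $N$ so that

$$(1-\theta)2^{2-1/r}+\theta\le2,\qquad2N^{1/r-1}\le1/8.$$

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal length. With the vectors given by (J), let

$$D=\Big\{g\in L_r[0,1]:g\ge0,\ \int g=1,\ \|g\|_r\le2\Big\},\qquad f(g)=\sum_i\Big(\int_{I_i}g\Big)u_i.$$

The same formula defines $f$ on $L_1$, with $\|f(g)\|\le\|g\|_1$. Since $D$ is weakly compact, $f(D)$ is a compact convex subset of $B$.

Let $g\in D$. For $0\le\tau\le1/2$, the interval $J_\tau=\{s:\tau\le\int_0^sg\le\tau+\frac12\}$ carries half of $\int g$. The function $\tau\mapsto\int_{J_\tau}g^r$ is continuous, and its values at 0 and $1/2$ add up to $\int g^r$. So one of these intervals, say $J$, also carries half of $\int g^r$.

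Put $k=g1_J-g1_{[0,1]\setminus J}$. The functions $g\pm k$ are probability densities of $L_r$ norm at most $2^{2-1/r}$. Hence $(1-\theta)(g\pm k)+\theta\in D$, and $v=f(k)$ is an $\varepsilon$-chord at $f(g)$.

Let $J'=I_a\cup\dots\cup I_{b-1}$ be a smallest union of consecutive intervals that contains $J$. By Hölder's inequality, $g$ has integral at most $1/8$ on any interval of length at most $1/N$. With $u'_{N+1}=0$, we obtain

$$2\|v\|\ge(u'_a-u'_b)(v)=\frac12\int_{J'}k\ge\frac12\Big(\frac12-\frac28\Big)=\frac18.$$

Now apply 4.1. ∎

**Remark 8.** These programs depend on $\varepsilon$, but a single program serves for all $\varepsilon$ with a small loss. Let $A_n$ be the set $f(D)$ constructed for $\varepsilon_n=2^{-2^n}$, and minimize the identity on the compact convex set $\sum_{n\ge3}n^{-2}A_n\subset B$. A chord for the $n$-th set, multiplied by $n^{-2}$, is a chord for the sum. Given $\varepsilon$, use the first $n\ge3$ with $\varepsilon_n\le\varepsilon$. The lower bounds of Theorems 6 and 7, divided by a constant times $(\log\log1/\varepsilon)^2$, then hold at every efficient point of this program.

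## 3. EXISTENCE OF BETTER CONDITIONED IDEAL POINTS.

A point that nearly maximizes a uniformly convex function on a set cannot be the midpoint of a long segment of that set. To take the cone into account the function must also be nonincreasing. We achieve this by penalization, and select the penalty parameter by an averaging argument in the spirit of Struwe's monotonicity trick [13].

**Lemma 9.** *Let $Y$ be reflexive. Let $\psi,\chi:Y\to[0,\infty)$ be convex and Lipschitz on bounded sets, with $\psi\le1$ on $B$ and $\chi$ nonincreasing. For every normalized program and every integer $n\ge1$ there is $b\in A$ with the following property. For each $32^{-n}$-chord $v$ at $b$ there are $z_l\in A$ and $w_l\in Y$, indexed by the integers $0\le l\le n/2$, such that:*

*9.1. $\Delta\chi(b;v)\lesssim2^{-n}$.*

*9.2. $\Delta\psi(z_l;w_l)\lesssim2^{-l}/n$.*

*9.3. $\sigma\big(b-z_l\pm(v-w_l)\big)\lesssim2^{-n}$.*

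*9.4. $\psi(b)-\psi(z_l)\lesssim(1+l)^2/n$.*

*9.5. $\Delta\psi\big(\frac{b+z_0}2;\frac{b-z_0}2\big)\lesssim1/n$.*

**Proof.** For $i\ge0$ define

$$\Psi_i(y)=\min_{z\in A}\big[\psi(z)+4^i\sigma(y-z)\big].$$

The minimum exists by weak compactness. Each $\Psi_i$ is convex, and the subadditivity of $\sigma$ gives

$$\Psi_i(y)\le\Psi_i(\tilde y)+4^i\sigma(y-\tilde y).\tag{9.6}$$

So $\Psi_i$ is nonincreasing and $4^i$-Lipschitz. On $A$ we have $0\le\Psi_i\le\Psi_{i+1}\le\psi\le1$. Put

$$\Theta=\chi+\sum_{i=1}^{2n}2^{-i}\Psi_i.$$

Since $\Theta$ is nonincreasing, $\sup_C\Theta=\sup_A\Theta<\infty$. Choose $a\in A$ with $\Theta(a)\ge\sup_C\Theta-8^{-n}$.

The numbers $\delta_i=\Psi_i(a)-\Psi_{i-1}(a)$, $1\le i\le2n$, are nonnegative and their sum is at most 1. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, averaging over $k\in\{n+1,\dots,2n\}$ yields one such $k$ with

$$\sum_{i=1}^{2n}\frac{\delta_i}{(1+|i-k|)^2}\le\frac3n.\tag{9.7}$$

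Let $b\in A$ attain the minimum that defines $\Psi_k(a)$. Using $b$ as a competitor for $\Psi_{k-1}(a)$, we obtain

$$4^k\sigma(a-b)\le\tfrac43\delta_k\le4/n.$$

By (9.6), $\Psi_k(b)=\psi(b)$ and

$$\Psi_i(a)-\Psi_i(b)\le4^{i-k+1}/n\qquad(0\le i\le k).\tag{9.8}$$

For $k<i\le2n$, the inequality $\Psi_i(b)\ge\Psi_k(b)$, together with (9.7) and (9.8), gives

$$\Psi_i(a)-\Psi_i(b)\le7(1+i-k)^2/n.$$

Also $a\ge b+u$ for some $u$ with $\|u\|=\sigma(a-b)$, so $\chi(a)-\chi(b)\lesssim4^{-k}/n$. Adding these estimates with their weights, we get $\Theta(a)-\Theta(b)\lesssim2^{-k}/n$.

Let $v$ be a $32^{-n}$-chord at $b$. On $(3\gamma+2)B$ the Lipschitz constant of $\Theta$ is $\lesssim4^n$. Hence $\Theta(b\pm v)-\sup_C\Theta\lesssim8^{-n}$. As $8^{-n}\le2^{-k}/n$, it follows that $\Delta\Theta(b;v)\lesssim2^{-k}/n$. Every summand of $\Theta$ is convex, so we obtain 9.1 and

$$\Delta\Psi_i(b;v)\lesssim2^{i-k}/n\qquad(1\le i\le2n).$$

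Fix $l$, and put $i=k-l>n/2$ and $\beta=\Delta\Psi_i(b;v)\lesssim2^{-l}/n$. Write minimizers for $\Psi_i(b\pm v)$ in the form $z_l\pm w_l$. Then $z_l\in A$. Let $s$ be the mean of the two numbers in 9.3, so that $s\ge\sigma(b-z_l)$. We have

$$\beta=\Delta\psi(z_l;w_l)+\big[\psi(z_l)+4^is-\Psi_i(b)\big],$$

and both terms are nonnegative. This proves 9.2, and also

$$4^is\le\psi(b)-\psi(z_l)+\beta.\tag{9.9}$$

The right side is bounded and $4^i\ge2^n$, so 9.3 holds.

Next, $\psi(b)\le\Psi_k(a)$. So (9.7) and (9.8) give

$$\psi(b)-\frac{7(1+l)^2}n\le\Psi_{i-1}(b)\le\psi(z_l)+4^{i-1}s.$$

Together with (9.9), this yields $\frac34\big(\psi(b)-\psi(z_l)\big)\le7(1+l)^2/n+\beta/4$, which is 9.4.

Finally, let $l=0$. Using $(b+z_0)/2$ as a competitor for $\Psi_k(b)=\psi(b)$, and then (9.9), we find

$$\psi(b)\le\psi\Big(\frac{b+z_0}2\Big)+\frac{4^ks}2\le\psi\Big(\frac{b+z_0}2\Big)+\frac{\psi(b)-\psi(z_0)+\beta}2.$$

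This is 9.5. ∎

**Theorem 10.** *Let $Y$ be $q$-convexifiable. Then:*

*10.1. $K(\varepsilon)\lesssim\varepsilon^{-1}(\log1/\varepsilon)^{-1/q}$.*

*10.2. If $Y_+$ has a bounded base, $K(\varepsilon)\lesssim\varepsilon^{-1+1/q}$.*

**Proof.** The space is reflexive. Take $\psi$ as in (P), $\chi=0$ and $n=\lfloor\log_{32}(1/\varepsilon)\rfloor$. Let $b$ be given by Lemma 9, and let $v$ be an $\varepsilon$-chord at $b$. By 9.2 and 9.5, $\|w_0\|+\|b-z_0\|\lesssim n^{-1/q}$. By 9.3, $\sigma(\pm v)\lesssim n^{-1/q}$. So (2) gives $m(b,\varepsilon)\lesssim n^{-1/q}$, and 10.1 follows from 4.3.

For 10.2, let $\ell(y)\ge\|y\|$ on $Y_+$, and let $\Lambda$ be a Lipschitz constant of $\psi$ on $(3\gamma+2)B$. On that ball $\Phi=\psi-\Lambda\ell$ is Lipschitz and nonincreasing. Choose $b\in A$ with $\Phi(b)\ge\sup_A\Phi-\varepsilon$. Every $\varepsilon$-chord $v$ at $b$ satisfies $\Phi(b\pm v)-\sup_A\Phi\lesssim\varepsilon$. Hence $\|v\|^q\lesssim\Delta\Phi(b;v)\lesssim\varepsilon$, and 4.3 applies again. ∎

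For $1<p<2$, Theorem 10 only gives the exponent $1/2$ in $L_p$. The exact exponent requires all the levels $l$ of Lemma 9.

**Theorem 11.** *Let $Y$ be an infinite dimensional $L_p$ with its usual cone, $1<p<\infty$. Then*

$$K(\varepsilon)\asymp\varepsilon^{-1}(\log1/\varepsilon)^{-1/p}.$$

**Proof.** The lower bound is 6.2. For $p\ge2$ the upper bound is 10.1, since $L_p$ is $p$-convexifiable by Clarkson's inequality.

Let $1<p<2$, and put $\phi(s)=(s^+)^p$ for real $s$. We have

$$\Delta\phi(s;t)=\frac12\int_{-|t|}^{|t|}(|t|-|u|)\,\phi''(s+u)\,du.$$

This is nonnegative and nondecreasing in $|t|$. Restricting the integral to $|t|/2<u<|t|$ gives

$$\Delta\phi(s;t)\ge\frac{p(p-1)}{16}\,t^2(|s|+|t|)^{p-2}\qquad(t\ne0,\ s\ge-|t|/2).\tag{11.1}$$

Apply Lemma 9 with $\psi(y)=\int\phi(y)$, $\chi(y)=\int\phi(-y)$ and $n=\lfloor\log_{32}(1/\varepsilon)\rfloor$. Let $v$ be an $\varepsilon$-chord at $b$. By 4.3, it suffices to prove that $\int|v|^p\lesssim1/n$.

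In $L_p$ we have $\sigma(y)=\|y^-\|$. So 9.3 provides functions $r_l\ge0$ with $\|r_l\|\lesssim2^{-n}$ and

$$|v-w_l|\le b-z_l+r_l.\tag{11.2}$$

In particular $z_l\le b+r_l$, whence $\int(\phi(z_l)-\phi(b))^+\le\psi(b+r_l)-\psi(b)\lesssim2^{-n}$. With 9.4, this gives

$$\int\big(\phi(b)-\phi(z_l)\big)^+\lesssim(1+l)^2/n.\tag{11.3}$$

Put $r=\max_lr_l$. We first discard three sets.

- On $\{|v|\le8r\}$, the integral of $|v|^p$ is $\lesssim(n2^{-n})^p$.
- On $\{|v|\le2^{1-n/2}|b|\}$, it is $\lesssim2^{-np/2}$.
- On $F=\{v\ne0,\ |v|\ge2b\}$, Hölder's inequality, (11.1) with $s=-b$, and 9.1 give

$$\int_F|v|^p\le\Big(\int_Fv^2(|b|+|v|)^{p-2}\Big)^{p/2}\Big(\int(|b|+|v|)^p\Big)^{1-p/2}\lesssim2^{-np/2}.$$

All three contributions are $\lesssim1/n$. The rest of the measure space is covered by the sets

$$E_l=\{|v|>8r,\ \ 2^{-l}b\le|v|<2^{1-l}b\},\qquad0\le l\le n/2.$$

On each of them $0<|v|<2b$.

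Consider first the part of $E_l$ where $b-z_l\ge|v|/4$. There

$$\phi(b)-\phi(z_l)\ge b^p-(b-|v|/4)^p\ge b^{p-1}|v|/4\gtrsim2^{l(p-1)}|v|^p.$$

By (11.3), this part contributes $\lesssim2^{-l(p-1)}(1+l)^2/n$.

On the remaining part of $E_l$ we have $z_l>b-|v|/4>0$. Moreover, (11.2) gives $|w_l|\ge|v|/2$ and $z_l+|v|/2\le3b$. So by (11.1),

$$\Delta\phi(z_l;w_l)\ge\Delta\phi(z_l;v/2)\gtrsim v^2b^{p-2}\ge2^{-l(2-p)}|v|^p.$$

By 9.2, this part contributes $\lesssim2^{l(2-p)}2^{-l}/n=2^{-l(p-1)}/n$.

Since $p>1$, the sum of these bounds over $l$ is $\lesssim1/n$. ∎

**Corollary 12.** *Let $Y$ be ordered by a normal cone as in the Preliminaries.*

*12.1. $K(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $Y$ is superreflexive.*

*12.2. $K(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $\alpha<1$ if and only if $Y$ is superreflexive and $Y_+$ has a bounded base.*

**Proof.** Combine (P) with Theorems 6, 7 and 10. ∎

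The efficient point obtained from Lemma 9 depends on $\varepsilon$. Without a bounded base, no prescribed saving can be guaranteed at a fixed efficient point.

**Proposition 13.** *Suppose that $Y_+$ has no bounded base, and let $\omega(\varepsilon)>0$ tend to 0 with $\varepsilon$. There is a normalized program, with $f(D)$ compact and convex, such that every efficient point $y_0$ satisfies*

$$\limsup_{\varepsilon\to0}\frac{\varepsilon\,\kappa(y_0,\varepsilon)}{\omega(\varepsilon)}=\infty.$$

**Proof.** Choose $\varepsilon_n\to0$ with $\omega(\varepsilon_n)\le4^{-n}$. By the separation theorem there are finite sets $F_n$ of positive unit vectors with $d(0,co\,F_n)\le\varepsilon_n$. Let $f$ be the identity on $D=\sum_{n\ge1}2^{-n}co\,F_n$, and write $y_0=\sum_n2^{-n}a_n$ with $a_n\in co\,F_n$.

If some $a_n$ is not in $F_n$, then $y_0$ is the midpoint of a nontrivial segment of $D$, and $m(y_0,\varepsilon)$ is bounded away from 0. Otherwise, for every $n$ the vector $2^{-n}a_n$ is an $\varepsilon_n$-chord at $y_0$ of norm $2^{-n}$. In both cases $m(y_0,\varepsilon_n)/\omega(\varepsilon_n)\to\infty$, and 4.1 applies. ∎

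**Remark 14.** If $\dim Y\ge2$, then $K(\varepsilon)\gtrsim\varepsilon^{-1/2}$. Indeed, take for $f(D)$ an elliptic disc in $B$ centred at 0. At each of its points, a vector orthogonal to the radius and of length $\sqrt\varepsilon$, for the Euclidean structure of the disc, is an $\varepsilon$-chord.

With 10.2, this shows that $K(\varepsilon)\asymp\varepsilon^{-1/2}$ for Euclidean $\mathbb R^N$ with its usual cone and fixed $N\ge2$. That rate is far from uniform in $N$. The programs of Theorem 6 use only $O(\varepsilon^{-2})$ objectives and already force the order $\varepsilon^{-1}(\log1/\varepsilon)^{-1/2}$, which by Theorem 11 is the worst possible for any number of objectives.

For a general normal cone without a bounded base in a $q$-convexifiable space, we have only located the exponent of the logarithm between $1/q$ and 1. By Theorem 11, neither end of this range can be improved for the whole class.
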